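\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{latexsym}
\usepackage[centertags]{amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vep}{\varepsilon}
\newcommand{\qed}{\hfill $\Box$}

\begin{document}
\title{Range-Renewal Speed and Finitary Codes\\ for I.I.D. Models of Infinite Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For i.i.d. models of infinite entropy, the range-renewal speed governs the cost of coding one
model into another. If the ratio of the target's speed to the source's has upper limit below $1$,
there is a finitary code with exponential tails; if its lower limit is above $1$, every finitary
code has infinite mean length. Under a growth condition, the two speeds also give the critical
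order, within $[0,1]$, for the moments of the coding length in Petit's isomorphism theorem.
\end{abstract}

In \cite{CXY2} Chen, Xie and Ying compare the entropy $S(\pi):=-\sum_x \pi_x\log\pi_x$ of a
discrete distribution $\pi$ with the number $R_n$ of distinct values among $n$ independent
samples. By the SLLN of \cite{Karlin} \cite{CXY1}, $R_n$ is almost surely asymptotic to the
\emph{range-renewal speed}
\begin{equation}\label{eq: speed}
r_n(\pi):=\E R_n=\sum_x [1-(1-\pi_x)^n].
\end{equation}
They show that $r_n=o(n/\log n)$ when $S(\pi)<\infty$, and that $r_n(\log n)^{1+\vep}/n$ is
unbounded for every $\vep>0$ when $S(\pi)=\infty$. The speed therefore comes close to deciding
whether the entropy is finite. It also distinguishes between distributions of infinite entropy,
and in this note we ask what that distinction means. The answer lies in coding theory, where the
speed takes over the role of the entropy.

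All distributions below are on $\N$, with $\pi_1\geq\pi_2\geq\cdots>0$, unless a finite alphabet
is mentioned. For discrete random variables we say that $B$ \emph{determines} $A$ if, given the
observed value of $B$, the variable $A$ is almost surely constant; this is an event depending on
$B$. Let $X=(X_j)_{j\in\Z}$ be i.i.d. with law $\pi$. A (finitary) \emph{code} from $\pi$ to $\nu$
is a measurable map $\Phi$ commuting with the shift such that $Y=\Phi(X)$ is i.i.d. with law $\nu$
and the \emph{coding length}
$$
W=W_\Phi:=\min\{n\geq 0: X_{[-n,n]} \hbox{ determines } Y_0\}
$$
is almost surely finite. An \emph{isomorphism} is an invertible code whose inverse is a code. A
random variable $V$ has \emph{exponential tails} if $\Pb(|V|>t)\leq Ce^{-ct}$ for some $C,c>0$; a
code has exponential tails, or finite mean, if $W$ does.

For finite alphabets much is known. If $S(\pi)>S(\nu)$, there is a code from $\pi$ to $\nu$
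\cite{KS77}, which can be chosen with finite mean \cite{Serafin} and even with exponential tails
\cite{HHPR}. If $S(\pi)=S(\nu)$, there is an isomorphism \cite{KS79}. In general it cannot have
finite mean in both directions \cite{Parry} \cite{Schmidt}, or even a finite moment of order $1/2$
\cite{HP}, while all lower moments can be achieved (a result of Gabor, see \cite{Gabor}). For
infinite entropy, Petit \cite{Petit} proved that any two distributions are isomorphic (see also
\cite{MS}). We know of no earlier result on the optimal coding length in this case.

The first theorem exhibits a sharp threshold. It needs no regularity of the distributions.

\begin{thm}\label{thm: threshold}
Let $S(\pi)=S(\nu)=\infty$.

\noindent (1) If $\varlimsup_{n} r_n(\nu)/r_n(\pi)<1$, there is a code from $\pi$ to $\nu$ with
exponential tails. However, every isomorphism $\Phi$ from $\pi$ to $\nu$ has $\E W_\Phi=\infty$.

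\noindent (2) If $\varliminf_{n} r_n(\nu)/r_n(\pi)>1$, every code from $\pi$ to $\nu$ satisfies
$\Pb(W>n)\geq c/n$ for some $c>0$ and all $n\geq 1$. In particular $\E W=\infty$.
\end{thm}

When the ratio tends to $1$, a finer quantity enters. Summing (\ref{eq: speed}) term by term gives
\begin{equation}\label{eq: identity}
\sum_{n\geq 2}\frac{1-(1-\pi_x)^n}{n(n-1)}=\pi_x-\pi_x\log\pi_x,\qquad
\sum_{n\geq 2}\frac{r_n(\pi)}{n(n-1)}=1+S(\pi),
\end{equation}
which is a form of the entropy series in \cite{Zhang}. We therefore set
$$
\Delta(\pi,\nu):=\sum_{n\geq 2}\frac{r_n(\pi)-r_n(\nu)}{n(n-1)}\in[-\infty,\infty]
$$
whenever the positive terms or the negative terms have a finite sum. This extends the difference
$S(\pi)-S(\nu)$ to pairs where both entropies may be infinite.

\begin{thm}\label{thm: difference}
Suppose that $\Delta=\Delta(\pi,\nu)$ is defined.

\noindent (1) If $\Delta>0$, there is a code from $\pi$ to $\nu$ with finite mean. It can be chosen
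with exponential tails if moreover
\begin{equation}\label{eq: domination}
r_n(\nu)\leq r_n(\pi)+O(n^{1-\vep})\quad\hbox{for some }\vep>0.
\end{equation}
(2) If $\Delta<0$, no code from $\pi$ to $\nu$ has exponential tails. If moreover
$r_n(\pi)=O(n/\log n)$, none has finite mean.
\end{thm}

The last theorem treats moments below the mean. For $0<u<1$ put
$$
S_\pi(u):=\sum_{n\geq 2}\frac{(r_n(\pi)-un)^+}{n(n-1)}.
$$
Up to a bounded error, this is the entropy sum of $\pi$ with its rarest values, of total mass $u$,
left out. We shall assume the growth condition
\begin{equation}\label{eq: growth}
S(\pi)=\infty\quad\hbox{and}\quad
\varlimsup_{u\to 0}\frac{S_\pi(u^\theta)}{S_\pi(u)}<1\quad\hbox{for every }0<\theta<1.
\end{equation}
It holds for the distributions $\pi_x\sim C/(x\log^{1+\alpha}x)$, $0<\alpha\leq 1$, considered in
\cite{CXY2}. With $\sup\emptyset:=0$, define
$$
\theta(\pi,\nu):=\sup\{\theta\in(0,1): S_\nu(u^\theta)\leq S_\pi(u)\hbox{ for all small }u\}.
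$$

\begin{thm}\label{thm: isomorphism}
Suppose that $\pi$ and $\nu$ both satisfy (\ref{eq: growth}).

\noindent (1) Let $p\in\{0\}\cup(0,\theta(\pi,\nu))$ and $q\in\{0\}\cup(0,\theta(\nu,\pi))$. There
is an isomorphism $\Phi$ from $\pi$ to $\nu$ with
$$
\E W_\Phi^{\,p}<\infty\quad\hbox{and}\quad \E W_{\Phi^{-1}}^{\,q}<\infty.
$$
(2) If $\theta(\pi,\nu)<p\leq 1$, every code from $\pi$ to $\nu$ has $\E W^p=\infty$.
\end{thm}

Thus the two critical orders can be approached by one and the same isomorphism. The critical order
$\theta(\pi,\nu)$ takes every value in $[0,1]$; Remark \ref{rem: examples} computes it for the
examples of \cite{CXY2}.

We use one coding theorem without proof: for distributions on finite alphabets with
$S(\pi)>S(\nu)$, there is a code from $\pi$ to $\nu$ with exponential tails
\cite[Theorem 1]{HHPR}. We also borrow several ideas. Passing spare bits to unfinished simulations
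comes from \cite{HHPR}. Nested marker blocks and the use of an intermediate distribution come from
\cite{KS79}. Lower bounds through the information of a word go back to \cite{Parry} \cite{HP}, and
the sums $\sum_x\pi_x^{1+s}$ appear as invariants in \cite{Schmidt}. Whole distributions of
information are compared, for approximate simulation, in \cite{AW}.

\medskip

We begin with some notation and two lemmas. For a discrete random variable $A$, let $i(A)$ be minus
the logarithm of the probability of its observed value. Write $I_j:=i(X_j)$, $J_j:=i(Y_j)$,
$I:=I_0$, $J:=J_0$, and $\Lambda_\pi(s):=-\log\E e^{-sI}$. Cut $(0,1]$, from right to left, into
intervals of lengths $\pi_1,\pi_2,\dots$, and let $Q_\pi:=-\log\pi_x$ on the $x$-th of them. This
function is non-increasing, and $Q_\pi(U)$ has the law of $I$ when $U$ is uniform on $(0,1]$. Put
$$
L_\pi(u):=\int_u^1 Q_\pi(v)\,dv,\qquad D:=Q_\pi(U)-Q_\nu(U).
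$$
For $t\geq 0$ we clearly have
\begin{equation}\label{eq: truncation}
\E(I\wedge t)\leq L_\pi(u)+ut,\quad\hbox{with equality if }t=Q_\pi(u).
\end{equation}

\begin{lem}\label{lem: dictionary}
(a) $S_\pi(u)=L_\pi(u)+O(1)$.

\noindent (b) If $\Delta(\pi,\nu)$ is defined, then so is $\E D$, and they are equal. Under
(\ref{eq: domination}), $D^-$ has exponential tails.

\noindent (c) If $S(\pi)=S(\nu)=\infty$, then
$\varliminf_{s\downarrow 0}\Lambda_\nu(s)/\Lambda_\pi(s)\geq\varliminf_n r_n(\nu)/r_n(\pi)$.

\noindent (d) If $r_n(\pi)=O(n/\log n)$, then $\Pb(I>t)=O(1/t)$.
\end{lem}
\noindent \textit{Proof}. \;
Let $N$ be a positive integer random variable with
$$
\Pb(N\geq n\mid X_0=x)=\frac{1-(1-\pi_x)^n}{n\pi_x}=\frac1n\sum_{j=0}^{n-1}(1-\pi_x)^j.
$$
Put $\tilde I:=H_{N-1}$, where $H_m:=\sum_{j=1}^m 1/j$. Then
\begin{equation}\label{eq: tail}
\Pb(\tilde I>t)=r_n(\pi)/n\quad\hbox{for }H_{n-2}\leq t<H_{n-1},\ n\geq 2.
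\end{equation}
The conditional probability above lies between $1-(n-1)\pi_x$ and $1/(n\pi_x)$. Hence
$\log(N\pi_{X_0})$ has exponential tails, and so does $\tilde I-I$. Together with (\ref{eq: tail})
this gives (d). By (\ref{eq: identity}), $\E(\tilde I-I)=1$.

Let $\tilde Q_\pi$ be the non-increasing quantile function of $\tilde I$. The monotone coupling
minimizes the mean of a nonnegative convex function of the difference, so
$\tilde Q_\pi(U)-Q_\pi(U)$ has exponential tails too. Its mean is
$\lim_{t}[\E(\tilde I\wedge t)-\E(I\wedge t)]=1$. It therefore suffices to prove (a) and (b) with
$\tilde Q$ in place of $Q$. By (\ref{eq: tail}) and Fubini's theorem,
$$
\int_u^1\tilde Q_\pi=S_\pi(u),\qquad
\int_0^1(\tilde Q_\pi-\tilde Q_\nu)^\pm=\sum_{n\geq 2}\frac{(r_n(\pi)-r_n(\nu))^\pm}{n(n-1)}.
$$
In the same way, under (\ref{eq: domination}) and for $0<\lambda<\vep$,
$$
\int_0^1\bigl(e^{\lambda(\tilde Q_\nu-\tilde Q_\pi)^+}-1\bigr)
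\leq\int_0^1\bigl(e^{\lambda\tilde Q_\nu}-e^{\lambda\tilde Q_\pi}\bigr)^+
\leq C\sum_n n^{\lambda-2}(r_n(\nu)-r_n(\pi))^+<\infty.
$$
This proves (a) and (b). Finally, as $s\downarrow 0$,
$$
\frac{\Lambda_\pi(s)}{s}\sim\frac{1-\E e^{-sI}}{s}=\int_0^\infty e^{-st}\,\Pb(\tilde I>t)\,dt+O(1).
$$
The integral tends to infinity when $S(\pi)=\infty$, so (c) follows from (\ref{eq: tail}).
\qed

\begin{lem}\label{lem: intervals}
Let $A$ and $B$ be discrete functions of $U$ whose level sets are intervals. For $s>0$,
$$
\Pb\bigl(B\hbox{ does not determine }A,\ i(A,B)\geq i(A)+s\bigr)\leq 2e^{-s}.
$$
When $B$ determines $A$, we have $i(A,B)=i(B)$.
\end{lem}
\noindent \textit{Proof}. \;
An $A$-interval of length $a$ meets at most two $B$-intervals that it does not contain. Its
intersection with the event in question thus consists of at most two pieces, each of length at most
$ae^{-s}$. Now sum over the $A$-intervals. The last assertion is immediate.
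\qed

\medskip

\noindent \textit{Proof of Theorem \ref{thm: difference}}. \;
For part (1), let $A$ and $B$ be the labels of the $\pi$-interval and the $\nu$-interval containing
$U$. By Lemma \ref{lem: intervals}, the conditional information $i(A,B)-i(A)$ is at most $D^-$ plus
a variable with exponential tails.

Given $A=x$, one can sample from $p_y:=\Pb(B=y\mid A=x)$ with fair bits, by the tree of Knuth and
Yao \cite{KY}. This tree has one leaf labelled $y$ at depth $m$ for each term $2^{-m}$ in the binary
expansion of $p_y$. Given the output $y$, the number $\tau$ of bits used therefore exceeds
$\log_2(1/p_y)+s$ with probability at most $2^{1-s}$. Now let $A$ have law $\pi$. By Lemma
\ref{lem: dictionary}(b), $\E\tau<\infty$, and under (\ref{eq: domination}) $\tau$ has exponential
tails.

For $K\in\N$ put $u:=\sum_{x>K}\pi_x$, and let $\pi^K,\nu^K$ be the laws of $A,B$ given $U>u$. Both
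have finite support. The point $u$ cuts at most one $\nu$-interval, whose length tends to $0$ as
$K\to\infty$. Hence
$$
(1-u)[S(\pi^K)-S(\nu^K)]=L_\pi(u)-L_\nu(u)+o(1)\longrightarrow\Delta.
$$
Let $\kappa$ be the law $(1-2\delta,\delta,\delta)$ on $\{\hbox{blank},0,1\}$, with $\delta>0$ so
small that $S(\kappa)<\Delta$. Then fix $K$ so large that
\begin{equation}\label{eq: budget}
S(\pi^K)>S(\nu^K\otimes\kappa),\qquad \E[\tau;A>K]<2\delta(1-u).
\end{equation}

Call a site $j$ \emph{common} if $X_j\leq K$, and \emph{rare} otherwise. Given the rare sites and
their values, the values at the common sites form an i.i.d. sequence with law $\pi^K$. Apply to this
sequence the code of \cite{HHPR} from $\pi^K$ to $\nu^K\otimes\kappa$. Each common site obtains its
final value $Y_j$ and, with probability $2\delta$, a spare fair bit. Keeping $X_j$ at the rare
sites, we get a new i.i.d. sequence. The coding length $W'$ of this first stage has exponential
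tails, because the gaps between common sites are independent and geometric.

In the second stage each rare site $j$ runs the tree for $A=X_j$. Each spare bit goes to the nearest
rare site on its left whose tree has not yet stopped. The bits received by $j$ are found by running
this rule from left to right on $[m,\infty)$ for any $m\leq j$, and the choice of $m$ does not
matter. So the rule is well defined and commutes with the shift.

Fix $m$. The recipient of a bit is known before its value is read. Hence the run on $[m,\infty)$
keeps its law if we give each rare site an independent infinite string of fair bits, and take the
value of each bit it receives to be the next unread one in its string. In this description the
output at a rare site $j$, and the number $\tau_j$ of bits it needs, depend only on $X_j$ and that
string. Let $\sigma_j$ equal $\tau_j$ at a rare site, $-1$ at a site with a spare bit, and $0$
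elsewhere. The $\sigma_j$ are i.i.d., with negative mean by (\ref{eq: budget}). Site $j$ is finished
at the first $n\geq j$ with $\sigma_j+\cdots+\sigma_n\leq 0$. Consequently every site finishes, and
$Y$ is i.i.d. with law
$$
(1-u)\nu^K+\sum_{x>K}\pi_x\,\Pb(B\in\cdot\mid A=x)=\nu.
$$
The waiting time $W''$ of site $0$ is the first weak descending ladder epoch of a random walk with
negative drift. It has finite mean, and by Chernoff's bound it has exponential tails if $\tau$ does.
Part (1) now follows from
$$
\Pb(W>2n)\leq\Pb(W''>n)+(n+1)\Pb(W'>n).
$$

For part (2), consider any code from $\pi$ to $\nu$. If the word $X_{[a,b]}$ determines $Y_j$ for
all $j$ in a set $F$, its cylinder is mapped into the cylinder of $Y_F$. Comparing their
probabilities gives
\begin{equation}\label{eq: cylinder}
\sum_{j\in F}J_j\leq\sum_{j=a}^b I_j.
\end{equation}
Let $W_j$ be the coding length at site $j$. Let ${\cal E}_{n,M}$ be the event that
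$[j-W_j,j+W_j]\subset[1-M,n+M]$ for all $j\in[1,n]$. It depends only on $X_{[1-M,n+M]}$, and
\begin{equation}\label{eq: escape}
\Pb({\cal E}_{n,M}^c)\leq\min\Bigl\{2\sum_{k\geq M}\Pb(W>k),\ n\Pb(W>M)\Bigr\}.
\end{equation}
By (\ref{eq: cylinder}), for $s>0$,
\begin{equation}\label{eq: laplace}
e^{-n\Lambda_\nu(s)}\geq\E\Bigl[\exp\Bigl(-s\sum_{j=1-M}^{n+M}I_j\Bigr);\,{\cal E}_{n,M}\Bigr].
\end{equation}

Suppose that $W$ has exponential tails. Let $\Pb_s$ be the i.i.d. law with marginal
$\pi_x^{1+s}e^{\Lambda_\pi(s)}$. Then $\Pb_s(W>k)\leq e^{(2k+1)\Lambda_\pi(s)}\Pb(W>k)$, which is
summable for small $s$. The bound (\ref{eq: escape}) also holds for $\Pb_s$, so for some $M$ we have
$\Pb_s({\cal E}_{n,M})\geq 1/2$ for all $n$. The right side of (\ref{eq: laplace}) equals
$e^{-(n+2M)\Lambda_\pi(s)}\Pb_s({\cal E}_{n,M})$. Letting $n\to\infty$, we obtain
$\Lambda_\nu(s)\leq\Lambda_\pi(s)$, that is,
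$$
\E\int_{Q_\nu(U)}^{Q_\pi(U)}e^{-st}\,dt\geq 0.
$$
As $s\downarrow 0$, the positive and negative parts of this integral increase to $D^+$ and $D^-$.
Hence $\Delta=\E D\geq 0$.

Suppose next that $\E W<\infty$, $r_n(\pi)=O(n/\log n)$ and $\Delta<-2c<0$. Put
$$
V_n:=\frac1n\sum_{j=1}^n I_j-\E(I\wedge n),\qquad V_n':=\frac1n\sum_{j=1}^n J_j-\E(I\wedge n).
$$
The sequence $V_n$ is tight. Indeed, by Lemma \ref{lem: dictionary}(d), replacing each $I_j$ by
$I_j\wedge bn$, with $b>1$, changes $V_n$ with probability $O(1/b)$, and the result has mean
$O(\log b)$ and variance $O(b)$, uniformly in $n$. By (\ref{eq: cylinder}) and (\ref{eq: escape}),
letting $n\to\infty$ and then $M\to\infty$, we get $\Pb(V_n'>V_n+c)\to 0$. On the other hand, couple
the two sums through independent copies of $(Q_\pi(U),Q_\nu(U))$. In that coupling $V_n'>V_n+2c$
with probability tending to $1$, by the law of large numbers. So for every $v$,
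$$
\Pb(V_n>v)\leq\Pb(V_n'>v+2c)+o(1)\leq\Pb(V_n>v+c)+o(1).
$$
Finitely many iterations of this inequality contradict tightness.
\qed

\medskip

\noindent \textit{Proof of Theorem \ref{thm: threshold}}. \;
Define $s_n$ by $\Lambda_\pi(s_n)=1/n$, so that $s_n\to 0$.

For part (1), the hypothesis and (\ref{eq: identity}) give $\Delta=+\infty$ and
(\ref{eq: domination}). Theorem \ref{thm: difference} then supplies the code. Suppose now that
$\Phi$ is an isomorphism with $\E W<\infty$. Let ${\cal F}$ be the event that $[j-W_j,j+W_j]$ misses
$[1,n]$ for all $j\notin[1-M,n+M]$. It depends only on the values of $X$ outside $[1,n]$, and
$\Pb({\cal F}^c)\leq\delta_M:=2\sum_{k\geq M}\Pb(W>k)$.

For almost every outside configuration in ${\cal F}$, the countably many choices of $X_{[1,n]}$ all
give the same $Y$ outside $[1-M,n+M]$. As $\Phi$ is injective, they give distinct words
$Y_{[1-M,n+M]}$. At most $e^t$ such words have information at most $t$. Hence, for $b>0$,
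$$
\Pb\Bigl(\sum_{j=1-M}^{n+M}J_j\leq t\Bigr)\leq\Pb\Bigl(\sum_{j=1}^n I_j\leq t+b\Bigr)+e^{-b}+\delta_M.
$$
Integration against $s_ne^{-s_nt}\,dt$ on $(0,\infty)$ yields
$$
e^{-(n+2M)\Lambda_\nu(s_n)}\leq e^{s_nb-1}+e^{-b}+\delta_M.
$$
Letting $n\to\infty$ and then $b,M\to\infty$, we find $\varliminf_n n\Lambda_\nu(s_n)\geq 1$. This
contradicts Lemma \ref{lem: dictionary}(c), applied with $\pi$ and $\nu$ exchanged.

For part (2), Lemma \ref{lem: dictionary}(c) gives $\vep>0$ with $n\Lambda_\nu(s_n)\geq 1+3\vep$ for
large $n$. Given a large $M$, take $n=\lceil M/\vep\rceil$. By (\ref{eq: escape}) and
(\ref{eq: laplace}),
$$
e^{-1-3\vep}\geq e^{-1-2\vep}-n\Pb(W>M).
$$
Thus $\Pb(W>M)\geq c/M$ for large $M$, and for all $M\geq 1$ after decreasing $c$.
\qed

\medskip

\noindent \textit{Proof of Theorem \ref{thm: isomorphism}}. \;
We begin with part (2). Suppose that $\E W^p<\infty$, where $0<p\leq 1$, and fix $0<\vep<p/2$. For
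large $n$ put
$$
M:=\lceil\vep n\rceil,\quad u:=n^{-1-\vep},\quad v:=n^{\vep-p},\quad t:=Q_\nu(v),
$$
and $m:=\E(J\wedge t)=L_\nu(v)+vt$. The sum $\sum_{j=1}^n J_j\wedge t$ has mean $nm$ and variance at
most $ntm\leq(nm)^2/(nv)$. So it is at least $(1-\vep)nm$ with probability $1-o(1)$. The number of
$j\in[1,n]$ with $W_j>M$ has mean $O(n^{1-p})=o(nv)$. With probability $1-o(1)$, these sites
therefore contribute at most $\vep nvt\leq\vep nm$ to the sum. Applying (\ref{eq: cylinder}) to the
other sites, we get
$$
\sum_{j=1-M}^{n+M}I_j\geq(1-2\vep)nL_\nu(v)\quad\hbox{with probability }1-o(1).
$$
The left side is distributed as a sum of $n+2M$ independent copies of $Q_\pi(U)$. With probability
$1-o(1)$, all these copies have $U>u$. By Markov's inequality, the sum is thus at most
$(1+\vep)(n+2M)L_\pi(u)$ with probability at least $\vep/(1+\vep)-o(1)$. It follows that for large
$n$,
$$
(1-2\vep)\,n\,L_\nu(n^{\vep-p})\leq(1+\vep)(n+2M)\,L_\pi(n^{-1-\vep}).
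$$
Since $\vep$ is arbitrary and $L_\pi,L_\nu$ are monotone, Lemma \ref{lem: dictionary}(a) gives
$\varlimsup_{u\to 0}S_\nu(u^\theta)/S_\pi(u)\leq 1$ for every $0<\theta<p$. By (\ref{eq: growth})
for $\nu$, this inequality becomes strict when $\theta$ is decreased. Hence $\theta(\pi,\nu)\geq p$.

\smallskip

For part (1), we reveal $X$ and $Y$ alternately, to higher and higher precision. Each new
approximation will contain enough information to encode all the earlier ones.

Split the atom $\pi_1$ into two atoms, one of which has the mass of an atom of $\nu$, and call the
resulting distribution $\pi'$. Then $\pi'$ shares an atom with $\pi$ and an atom with $\nu$, and
$L_{\pi'}=L_\pi+O(1)$. Fix $\gamma>1$ such that $p\gamma^{11}<\theta(\pi,\nu)$ if $p>0$, and
$q\gamma^{11}<\theta(\nu,\pi)$ if $q>0$. Put
$$
n_k:=\exp(\gamma^k),\qquad \ell_k:=\lceil n_{k+1}\rceil,\qquad
h_k:=\min_{\mu\in\{\pi,\pi',\nu\}}L_\mu(1/n_k).
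$$
By (\ref{eq: growth}) there is $0<\eta\leq 1/5$ such that
\begin{equation}\label{eq: ladder}
h_k\geq(1+10\eta)h_{k-1}\quad\hbox{for large }k.
\end{equation}
Only large $k$ will be used. Call a sequence \emph{negligible} if it is $O(n_k^{-a})$ for every $a$.

\smallskip

\noindent\emph{Step 1: finite approximations.} Let $\mu\in\{\pi,\pi',\nu\}$. In this step $I$
denotes $-\log\mu_x$, viewed as a random variable under $\mu$. Let $t_k=t_k(\mu)$ be the least
multiple of $\log 2$ with $\E(I\wedge t_k)\geq h_k$. Then $\E(I\wedge t_k)=h_k+O(1)$. By
(\ref{eq: truncation}) and minimality, $t_k-\log 2<Q_\mu(1/n_k)$. Hence $h_k>(t_k-\log 2)/n_k$, and
so
\begin{equation}\label{eq: height}
t_k\leq 2n_kh_k.
\end{equation}
Define the $k$-th approximation of a value $x$ by
$$
x^{(k)}:=\Bigl\lfloor e^{t_k}\sum_{x'<x}\mu_{x'}\Bigr\rfloor.
$$
It takes at most $e^{t_k}$ values, and $x^{(k-1)}$ is a function of $x^{(k)}$. Since the $\mu_x$ are
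non-increasing,
\begin{equation}\label{eq: identified}
x^{(k)}\hbox{ identifies }x\hbox{ whenever }\mu_x\geq e^{-t_k}.
\end{equation}
For the same reason, the mass $m_k(x)$ of the values with the same approximation as $x$ lies between
$\mu_x$ and $\mu_x+e^{-t_k}$. Therefore $\xi:=-\log m_k-I\wedge t_k$ satisfies
$$
\xi\geq-\log 2,\qquad \E e^{\xi}\leq\sum_x\mu_x\frac{\mu_x+e^{-t_k}}{m_k(x)}\leq 2.
$$

Now condition $\mu$ to avoid one fixed atom, of mass $w$. Let $\bar X$ be i.i.d. with the
conditioned law, and put $g_k:=h_k/(1-w)$. For large $k$ we have
$i(\bar X_0^{(k)})=I\wedge t_k+\xi+\log(1-w)$, and the first term has conditional mean $g_k+O(1)$.
Apply Chernoff's bound for variables in $[0,t_k]$, together with (\ref{eq: height}), to the first
term, and the exponential Markov inequality to $\xi$. For every interval $T$ with
$|T|\geq\ell_k$, this gives
\begin{equation}\label{eq: concentration}
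\Pb\bigl(\,\bigl|\,i(\bar X_T^{(k)})-|T|g_k\bigr|>\eta|T|g_k\bigr)\leq C\exp(-cn_k^{\gamma-1}),
\end{equation}
which is negligible.

\smallskip

\noindent\emph{Step 2: nested blocks.} Let $G=(G_j)_{j\in\Z}$ be i.i.d. with
$\Pb(G_j\geq l)=w^l$, $l\geq 0$. Choose $l_k$ with $w/(8\ell_k)<w^{l_k}\leq 1/(8\ell_k)$. Call $j$ a
\emph{$k$-marker} if $G_j\geq l_k$ and $G_{j'}<l_k$ for $j-2\ell_k\leq j'<j$. Consecutive
$k$-markers are more than $2\ell_k$ apart. Divide each gap between them, from the left, into pieces
of length $2\ell_k$ and a last piece of length in $[2\ell_k,4\ell_k)$.

Fix a large $k_0$. For $k=k_0$, let $C_k$ be the set of endpoints of these pieces. For $k>k_0$,
obtain $C_k$ by moving each endpoint to the nearest point of $C_{k-1}$ at or to the left of it. Since
$5\ell_{k-1}\leq\ell_k$, induction shows that the gaps of $C_k$ lie in $[\ell_k,5\ell_k]$. The
half-open intervals between consecutive points of $C_k$ are the \emph{$k$-blocks}. For $k>k_0$, each
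is a union of $(k-1)$-blocks.

For $k_0\leq j\leq k$, the last third of an interval of length $3\ell_j$ contains a $j$-marker with
probability at least $3w/32$, and this event depends only on $G$ in the interval. Put $R:=n_{k+2}$.
Outside an event of negligible probability, both $[-2R,-3R/2]$ and $[3R/2,2R]$ contain such a
successful interval for every $j\in[k_0,k]$. In that case $G_{[-2R,2R]}$ determines the restrictions
of $C_{k_0},\dots,C_k$ to $[-R,R]$, because $\sum_{j\leq k}\ell_j=o(R)$.

\smallskip

\noindent\emph{Step 3: the coupling.} Let $(\mu,\mu')$ be $(\pi,\pi')$ or $(\pi',\nu)$, and let $w$
be the mass of their shared atom. We couple i.i.d. sequences $\bar X$ and $\bar Y$ whose laws are
$\mu$ and $\mu'$ conditioned to avoid that atom. Put $Z^k:=\bar X^{(k)}$ for even $k$ and
$Z^k:=\bar Y^{(k)}$ for odd $k$, and let $Z^k$ be constant for $k<k_0$. Throughout this step,
probabilities and informations are conditional on $G$.

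We construct $Z^{k_0},Z^{k_0+1},\dots$ in turn, keeping two properties. First, each $Z^k$ has its
prescribed i.i.d. law and has $Z^{k-2}$ as its coarser approximation. Second, the restrictions of
$(Z^j)_{j\leq k}$ to different $k$-blocks are independent, and the law on a block depends only on
the relative positions of $C_{k_0},\dots,C_k$ in that block and on its length.

Given a $k$-block $T$, let $A:=(Z^j_T)_{j<k}$, whose law is already defined, and $B:=Z^k_T$, whose
law is prescribed. Both take finitely many values. Each has $Z^{k-2}_T$ as a function, and they give
it the same law. Cut $(0,1]$ into intervals according to the law of $Z^{k-2}_T$. Refine this
partition into intervals in two ways, according to $A$ and according to $B$, always in lexicographic
order. A uniform point then defines a joint law of $(A,B)$ under which the two versions of
$Z^{k-2}_T$ agree. Draw $B$ given $A$ from this law, independently for different blocks. This
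preserves both properties.

The approximations of even order identify a value, as do those of odd order. We therefore obtain a
stationary coupling $(G,\bar X,\bar Y)$ in which each of $\bar X$ and $\bar Y$ has the right law and
is independent of $G$.

Call $T$ \emph{good} if $B$ determines $A$ and $i(A,B)\leq(1+\eta)|T|g_k$. We claim that, for a
suitable $k_0$, a $k$-block is bad with probability at most $\vep_k$, where $\vep_k$ is negligible
and does not depend on $G$. For $k=k_0$ the variable $A$ is constant, so this is
(\ref{eq: concentration}).

Let $k>k_0$, and assume that each $(k-1)$-block is bad with probability at most $\eta/10$. By
independence,
$$
i(A)=\sum_{T'}i(Z^{k-2}_{T'},Z^{k-1}_{T'}),
$$
where $T'$ runs over the $(k-1)$-blocks in $T$. Any two discrete variables satisfy
$\E\exp[i(V,V')-i(V)-i(V')]\leq 1$. So, except with probability $e^{-|T'|}$, the term of $T'$ is at
most $i(Z^{k-2}_{T'})+i(Z^{k-1}_{T'})+|T'|$. By (\ref{eq: concentration}) and a union bound, every
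term is then at most $3|T'|g_{k-1}$, outside an event of negligible probability.

There are at least $\ell_k/(5\ell_{k-1})$ blocks $T'$, and they are good or bad independently. By
Hoeffding's inequality, outside an event of negligible probability at most a fraction $\eta/5$ of
them are bad. The bad ones then cover at most $\eta|T|$ sites. Using (\ref{eq: ladder}), we conclude
that
$$
i(A)\leq(1+4\eta)|T|g_{k-1}\leq(1-2\eta)|T|g_k .
$$
Meanwhile, by (\ref{eq: concentration}), outside an event of negligible probability
$$
(1-\eta)|T|g_k\leq i(B)\leq(1+\eta)|T|g_k .
$$
As $i(A,B)\geq i(B)$, Lemma \ref{lem: intervals} with $s=\eta|T|g_k$ shows that $T$ is good, again
outside an event of negligible probability. None of these error bounds depends on $G$ or $k_0$. Let
$\vep_k$ be their sum, and choose $k_0$ so large that $\vep_k\leq\eta/10$ for all $k\geq k_0$. The
claim follows by induction.

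\smallskip

\noindent\emph{Step 4: the isomorphism.} Whether $B$ determines $A$, and the value of $A$ when it
does, can be read from $B$ and the block structure of $T$. Apply this to the blocks meeting
$[-n_k,n_k]$ at the even one of the levels $k+1$ and $k+2$. There are at most two such blocks. By
Steps 2 and 3, outside an event of negligible probability,
\begin{equation}\label{eq: relative}
(G,\bar X^{(k+2)})\hbox{ on }[-2n_{k+4},2n_{k+4}]\hbox{ determines }\bar Y^{(k)}\hbox{ on }[-n_k,n_k].
\end{equation}
The odd level gives the same statement with $\bar X$ and $\bar Y$ exchanged. Letting $k\to\infty$,
we see that the coupling is the graph of an invertible map $(G,\bar X)\mapsto(G,\bar Y)$, which
commutes with the shift.

Now take an i.i.d. sequence with law $\mu$ and delete the occurrences of the shared atom. Number the
remaining values $\bar X_j$, giving index $0$ to the first one at or after the origin. Let $G_j$ be
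the number of deleted values immediately before $\bar X_j$. Given the deleted positions, $\bar X$ is
i.i.d. with the conditioned law. The law of $G$ has density $(1-w)(1+G_0)$ with respect to the law in
Step 2. This density is square integrable, so negligible probabilities stay negligible.

Replace $\bar X$ by $\bar Y$, and put the shared atom back in the deleted positions. The result is
i.i.d. with law $\mu'$, and the map is invertible and commutes with the shift. For large $k$, the
$k$-th approximation shows the deleted positions, by (\ref{eq: identified}). Outside an event of
negligible probability, the data in (\ref{eq: relative}) come from sites in $[-n_{k+5},n_{k+5}]$. So
the $(k+5)$-th approximation of the input on that interval determines the $k$-th approximation of
the output on $[-n_k,n_k]$. The same holds for the inverse map.

Compose the maps for $(\pi,\pi')$ and $(\pi',\nu)$, which use the same approximations of $\pi'$. We
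get an invertible map $Y=\Phi(X)$ from $\pi$ to $\nu$ for which $X_{[-n_{k+10},n_{k+10}]}$ determines
$Y_0^{(k)}$, outside an event of negligible probability. By (\ref{eq: identified}), with
$t_k=t_k(\nu)$,
\begin{equation}\label{eq: length}
\Pb(W_\Phi>n_{k+10})\leq\Pb(J>t_k)+O(1/n_k).
\end{equation}
The right side tends to $0$, and the analogous bound holds for $\Phi^{-1}$. Thus $\Phi$ is an
isomorphism.

\smallskip

\noindent\emph{Step 5: the moments.} Let $p>0$ and choose
$p\gamma^{11}<\theta<\theta'<\theta(\pi,\nu)$. Put $v:=n_k^{-\theta}$. By the definition of
$\theta(\pi,\nu)$ and by (\ref{eq: growth}), there is $c>0$ such that for large $k$,
$$
\E(J\wedge t_k)\geq h_k\geq L_\nu(n_k^{-\theta'})-O(1)\geq(1+c)L_\nu(v).
$$
Combining this with (\ref{eq: truncation}), we get
$$
vt_k\geq\frac{c}{1+c}\,\E(J\wedge t_k)\geq\frac{c}{1+c}\,t_k\,\Pb(J>t_k).
$$
So the right side of (\ref{eq: length}) is $O(n_k^{-\theta})$. For $n_{k+10}\leq n<n_{k+11}$ this
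gives $\Pb(W_\Phi>n)=O(n^{-\theta/\gamma^{11}})$, whence $\E W_\Phi^{\,p}<\infty$. The argument for
$\Phi^{-1}$ is the same.
\qed

\begin{rem}\label{rem: examples}
\noindent (1) Let $0<\alpha,\beta\leq 1$, $a,b>0$, and
$$
\pi_x\sim\frac{\alpha a}{x(\log x)^{1+\alpha}},\qquad \nu_x\sim\frac{\beta b}{x(\log x)^{1+\beta}},
\qquad(\alpha,a)\neq(\beta,b).
$$
The supremum of the $p\geq 0$ for which some isomorphism from $\pi$ to $\nu$ has
$\E W_\Phi^{\,p}<\infty$ is exactly
\begin{equation}\label{eq: exponents}
\theta(\pi,\nu)=\left\{
\begin{array}{cl}
\displaystyle\frac{\beta(1-\alpha)}{\alpha(1-\beta)}, &\hbox{ if }\beta<\alpha,\\[3mm]
a/b, &\hbox{ if }\alpha=\beta=1\hbox{ and }b>a,\\[1mm]
1, &\hbox{ otherwise.}
\end{array}\right.
\end{equation}
If $\beta<\alpha$, or $\beta=\alpha$ and $b>a$, the supremum over all codes is the same. In the
remaining cases there is a code with exponential tails.\\

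\noindent (2) Let $\nu$ arise from $\pi$ by replacing finitely many atoms with finitely many others
of the same total mass. Then $r_n(\pi)-r_n(\nu)$ is bounded, and $\Delta$ is the entropy sum of the
old atoms minus that of the new ones. A code with exponential tails exists if $\Delta>0$ and does not
if $\Delta<0$. So such codes detect an arbitrarily small change in an infinite entropy.\\

\noindent (3) Condition (\ref{eq: domination}) cannot simply be dropped. Take
$\nu_x\sim C/(x\log^3x)$ and a geometric $\pi$ of larger entropy. Then $\Delta>0$. A code with
exponential tails would give $J$ exponential tails, since $J\leq\sum_{|j|\leq W}I_j$; but
$\Pb(J>t)$ is of order $t^{-2}$.\\

\noindent (4) Theorem \ref{thm: difference} does not treat pairs for which $\Delta$ is zero or
undefined. For $\Delta<0$, codes of finite mean are excluded only under the extra hypothesis of
Theorem \ref{thm: threshold}(2) or of Theorem \ref{thm: difference}(2). Theorem
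\ref{thm: isomorphism} does not decide the moment of order exactly $\theta(\pi,\nu)$.
\end{rem}

It remains to verify part (1) of the remark. We have $\sum_{x'>x}\pi_{x'}\sim a(\log x)^{-\alpha}$
and $-\log\pi_x\sim\log x$. Hence $\Pb(I>t)\sim at^{-\alpha}$ and $Q_\pi(u)\sim(a/u)^{1/\alpha}$.
Since $\tilde I-I$ has exponential tails, (\ref{eq: tail}) gives
$r_n(\pi)\sim an/(\log n)^{\alpha}$. By Lemma \ref{lem: dictionary}(a),
$$
S_\pi(u)\sim\left\{
\begin{array}{cl}
a\log(1/u), &\hbox{ if }\alpha=1,\\[1mm]
\displaystyle\frac{\alpha\,a^{1/\alpha}}{1-\alpha}\,u^{-(1-\alpha)/\alpha}, &\hbox{ if }\alpha<1,
\end{array}\right.
$$
and likewise for $\nu$. This proves (\ref{eq: growth}) and the formula (\ref{eq: exponents}). When
$\theta(\pi,\nu)<1$, Theorem \ref{thm: isomorphism} identifies the supremum. When
$\theta(\pi,\nu)=1$, it gives all moments of order below $1$. The ratio $r_n(\nu)/r_n(\pi)$ tends to
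a limit in $[0,\infty]$ other than $1$, so Theorem \ref{thm: threshold} excludes isomorphisms of
finite mean and gives the remaining assertions about codes.

\end{document}
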